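\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\reach}{\operatorname{reach}}
\begin{document}
\title{Signal Reconstruction under Geometric Control of the Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jump set of positive $\mu$-reach can be located from $n$ noisy observations at the same rate as a Lipschitz boundary, whatever the value of $\mu$. We ask whether the signal can also be reconstructed at the Lipschitz rate, and show that it cannot for any $\mu<1$. The minimax squared $L^2$ risk is governed by $n^{-\kappa_d(\mu)/d}$, where $\kappa_d(\mu)$ is the smallest codimension of such jump sets in dimension $d$. This exponent has an abrupt transition when $1-\mu$ is of order $1/\log^2d$. Below the transition, $1-\kappa_d(\mu)$ equals $(1-\mu)\log d$ up to absolute constants. Above it, $\kappa_d(\mu)\le e^{-\sqrt d}$: a jump set can be arbitrarily flat at all small scales and still almost fill space. In the plane, the exponent tends to zero with $\mu$, but no faster than $\sqrt\mu$.
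\end{abstract}

\section*{Introduction}
Two basic tasks in the analysis of a discontinuous signal are to locate its jumps and to reconstruct the signal. We consider them in the regression model
\begin{equation}\label{eq:model}
X_i=f(x_i)+\sigma\varepsilon_i,\qquad 1\le i\le n=N^d,
\end{equation}
where the $x_i$ form the regular grid of $[0,1]^d$, $d\ge2$, $\sigma>0$, and the $\varepsilon_i$ are independent standard Gaussian variables. We write $D_f$ for the set of discontinuities of $f$.

\citet{KT} treat both tasks when $D_f$ is the graph of a function. For a Lipschitz graph, the minimax rate is $(\log n/n)^{1/d}$ for locating $D_f$ in Hausdorff distance. It is $n^{-1/d}$ for the volume of the symmetric difference, which is the squared $L^2$ loss of a binary image.

\citet{Henneuse} replaces the graph assumption by a lower bound on the $\mu$-reach of $D_f$, which allows corners and multiple points. The Hausdorff rate $(\log n/n)^{1/d}$ is still attained, and $\mu$ only affects the constant. Reconstruction over these classes does not seem to have been studied. Results on reconstruction with irregular boundaries take the size of the boundary as given: \citet{HR} assume a box-counting bound, and \citet{LV} study Voronoi approximations of sets with self-similar boundary. Here that size is the unknown. Work on the $\mu$-reach, from \citet{CCL} to \citet{BFT}, is mostly concerned with the topology of offsets and with regular examples.

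The closest results come from geometric measure theory. \citet{MV} show that a set which lies within $\theta r$ of a hyperplane in each of its small balls of radius $r$ has Minkowski dimension at most $d-1+C_d\theta^2$, for $\theta$ small in terms of $d$. Flat snowflakes \citep[see][]{DT99} show that the order $\theta^2$ is right. At the other extreme, \citet{KR} bound the codimension of the boundary of a John domain with constant $\mu$ from below by $c_d\mu^{d-1}$.

\subsection*{Contribution}
We ask whether a bound on the $\mu$-reach is as good as a Lipschitz assumption for reconstructing the signal. It is not: the parameter $\mu$ moves from the constant to the exponent. Standard statistical tools reduce the problem to a codimension $\kappa_d(\mu)$, and our main work is to estimate it. With absolute constants $c$ and $C$, we prove that
\[
1-\kappa_d(\mu)\asymp(1-\mu)\log d\quad\text{if }1-\mu\le\frac{c}{\log^2d},
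\qquad\qquad
\kappa_d(\mu)\le e^{-\sqrt d}\quad\text{if }1-\mu\ge\frac{C}{\log^2d}.
\]
The first statement gives, for jump sets, the optimal dependence on $d$ in the bound of Mattila and Vuorinen. The second shows that its range is also optimal. For planar images we prove that $\kappa_2(\mu)\to0$ as $\mu\to0$, and that $\kappa_2(\mu)\ge c\sqrt\mu$, whereas the John condition gives the order $\mu$.

Section \ref{sec:frame} sets up the classes and Section \ref{sec:rec} relates the risk to $\kappa_d(\mu)$. Sections \ref{sec:flat} and \ref{sec:fill} treat the two sides of the transition, and Section \ref{sec:plane} treats the plane. All proofs are in the appendix.

\section{Framework}\label{sec:frame}
For a compact $K\subset\R^d$, let $d_K$ be the distance to $K$ and $K^r=\{d_K\le r\}$. For $x\notin K$, let $\Theta_K(x)$ be the center of the smallest ball containing the points of $K$ nearest to $x$, and put
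\[
\nabla_K(x)=\frac{x-\Theta_K(x)}{d_K(x)}.
\]
Following \citet{CCL}, $\reach_\mu(K)\ge R$ means that $\|\nabla_K\|\ge\mu$ on $\{0<d_K<R\}$.

Let $\mu\in(0,1]$, $R>0$, $L\ge0$ and $l\in(0,2)$. The class $\mathcal F_d(\mu,R,L,l)$ consists of the functions $f:[0,1]^d\to[-1,1]$ with the following properties. Open sets and boundaries are relative to the cube.
\begin{itemize}
\item \textbf{A1.} There are finitely many disjoint open sets $M_i$, called regions, whose closures cover the cube and on each of which $f$ is $L$-Lipschitz.
\item \textbf{A2.} At each point, $f$ equals its limit from one of the adjacent regions.
\item \textbf{A3.} The set $K=\bigcup_i\partial M_i$ satisfies $\reach_\mu(K)\ge R$.
\item \textbf{A4.} Each point of $K$ is adjacent to two regions from which the limits of $f$ differ by more than $l$. In particular $D_f=K$.
\item \textbf{A5.} $K^R\subset[0,1]^d$.
\end{itemize}
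Assumptions \textbf{A1}--\textbf{A4} are those of \citet{Henneuse}, for bounded signals with Lipschitz pieces. We add \textbf{A5} to avoid effects at the boundary of the cube.

The largest tube volume and the minimax risk over the class are
\[
v(r;\mu,R,L,l)=\sup_f\vol(D_f^r),\qquad
\mathcal R_n(\mu,R,L,l)=\inf_{\hat f}\sup_f\E\|\hat f-f\|_{L^2}^2 .
\]
We attach an exponent to each:
\begin{align*}
\kappa_d(\mu)&=\sup\{\kappa:\ v(r;\mu,R,L,l)=O(r^\kappa)\text{ as }r\to0,\text{ for all }R,L,l\},\\
\alpha_d(\mu)&=\sup\{\alpha:\ \mathcal R_n(\mu,R,L,l)=O(n^{-\alpha/d})\text{ for all }R,L,l\}.
\end{align*}
Thus $\kappa_d(\mu)$ is a uniform Minkowski codimension. It is nondecreasing in $\mu$ and at most $1$. For Lipschitz boundaries, both exponents would equal $1$.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. \emph{They do not depend on $d$.} Constants hidden in $\lesssim$ may depend on $d$, $\sigma$ and the parameters of the classes.

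\section{Signal reconstruction}\label{sec:rec}
We use a histogram whose resolution is chosen locally by intersecting confidence intervals, as in \citet{GN}. Let $J$ satisfy $4/N\le2^{-J}<8/N$. For $0\le j\le J$, let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and $\bar X_j(x)$ the mean of the observations in it. Put
\[
\tau_j=\sigma\sqrt{6\log n}\,(2^{j+1}/N)^{d/2},\qquad I_j(x)=[\bar X_j(x)-2\tau_j,\ \bar X_j(x)+2\tau_j].
\]
Let $\hat f(x)$ be the midpoint of $[-1,1]\cap\bigcap_{j\le i\le J}I_i(x)$, for the smallest $j\le J+1$ that makes this set nonempty. Only $\sigma$ needs to be known.

\begin{thm}\label{thm:risk}
For $n$ large enough, this estimator satisfies
\[
\sup_{f\in\mathcal F_d(\mu,R,L,l)}\E\|\hat f-f\|_{L^2}^2\lesssim\log^2n\,\big(v(n^{-1/d};\mu,R,L,l)+n^{-1/d}\big).
\]
Conversely, if $0<\mu<\mu'\le1$ and $n$ is large enough,
\[
\mathcal R_n(\mu,R/4,2L,l)\gtrsim v(n^{-1/d};\mu',R,L,l).
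\]
\end{thm}

The proof is in Appendix \ref{app:risk}. Since $\kappa_d$ is monotone, we obtain the following.

\begin{crl}\label{crl}
If $0<\mu<\mu'\le1$, then $\kappa_d(\mu)\le\alpha_d(\mu)\le\kappa_d(\mu')$. In particular, $\alpha_d(\mu)=\kappa_d(\mu)$ for all but countably many $\mu$.
\end{crl}

The possible exceptional values do not affect what follows. Taking $\mu'=\min(2\mu,(1+\mu)/2)$ shows that the bounds on $\kappa_d(\mu)$ in the next three theorems also hold for $\alpha_d(\mu)$, with other absolute constants.

\section{Nearly flat jumps}\label{sec:flat}
Our first main result determines the loss in the exponent when $\mu$ is close to $1$. It is proved in Appendix \ref{app:flat}.

\begin{thm}\label{thm:flat}
There are absolute constants $c,C$ such that, for all $d\ge2$ and $0<1-\mu\le c/\log^2d$,
\[
c\,(1-\mu)\log d\ \le\ 1-\kappa_d(\mu)\ \le\ C\,(1-\mu)\log d .
\]
\end{thm}

By monotonicity, $\alpha_d(\mu)<1$ for every $d\ge2$ and every $\mu<1$. The examples take only two values, so the Lipschitz rate also fails for the symmetric difference loss.

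For fixed $d$, the order $1-\mu$ is what \citet{MV} and flat snowflakes would suggest. The factor $\log d$ arises as follows. The normal to the jump set can turn by about $\delta=\sqrt{1-\mu}$ each time the scale is halved. For a snowflake these turns add up like a random walk. In dimension $d$, concentration of measure lets them point the same way, at most points, for about $\log d$ consecutive scales. The area then grows by a factor $1+c\,\delta^2\log^2d$ over these scales.

\section{Almost space-filling jumps}\label{sec:fill}
Once $\delta\log d$ is large, the normal can turn through a right angle within such a range of scales, and the behavior changes completely.

\begin{thm}\label{thm:fill}
There is an absolute constant $C$ with the following property. Let $\mu\in(0,1)$, $d_\mu=\exp(C/\sqrt{1-\mu})$ and $d\ge d_\mu$. For some $R>0$, there is a two-valued $f\in\mathcal F_d(\mu,R,0,l)$ whose jump set has Hausdorff dimension at least $d-\exp(-d/d_\mu)$. Moreover,
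\[
\tfrac12(\mu/3)^d\ \le\ \kappa_d(\mu)\ \le\ \exp(-d/d_\mu),
\]
and the first inequality holds for all $d\ge2$.
\end{thm}

The first inequality is the classical porosity bound. The new part is the construction, given in Appendix \ref{app:fill}. In every small ball of radius $r$ centered on it, the jump set is within $C\sqrt{1-\mu}\,r$ of a hyperplane in Hausdorff distance.

Theorems \ref{thm:flat} and \ref{thm:fill} locate the transition. As $1-\mu$ goes from $c/\log^2d$ to $4C^2/\log^2d$, the exponent falls from $1-O(1/\log d)$ to at most $e^{-\sqrt d}$. For every fixed $\mu<1$, it decays exponentially in $d$. The exponent of the Hausdorff rate of \citet{Henneuse} is the same on both sides.

\section{Planar images}\label{sec:plane}
In fixed dimension, the exponent degenerates when sharp corners are allowed.

\begin{thm}\label{thm:plane}
There are absolute constants $c,C$ such that, for all $\mu\in(0,1]$,
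\[
c\sqrt\mu\ \le\ \kappa_2(\mu)\ \le\ \frac{C}{\log(2/\mu)} .
\]
The second inequality holds for $\kappa_d(\mu)$ in every dimension $d\ge2$.
\end{thm}

Thus no polynomial rate holds for all $\mu$, even for planar binary images. The square root comes from Pythagoras' theorem: two channels of a region can merge without creating a critical point of $d_K$ only if the squared width of the outlet exceeds the sum of their squared widths. The proof is in Appendix \ref{app:plane}.

\section{Conclusion}
A bound on the $\mu$-reach makes jumps as easy to locate as Lipschitz boundaries, but makes the signal polynomially harder to reconstruct. We have found the order of the loss near $\mu=1$, uniformly in the dimension, and the order of the threshold at which the exponent collapses.

Our constants are not optimized, and $d_\mu$ is very large. We do not know whether $\kappa_d$ is continuous, nor whether $(1-\mu)\log^2d$ has a single critical value. The two bounds of Theorem \ref{thm:plane} do not match.

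\appendix
\section{Auxiliary results}
We collect three lemmas on distance functions. They rest on two standard facts \citep{CCL}: $\Theta_K(x)$ is a convex combination of the points of $K$ nearest to $x$, and $d_K$ has derivative $\|\nabla_K(x)\|$ in the unit direction of $\nabla_K(x)$. The first lemma is a version of Lemma 3.1 of \citet{CCLT} that keeps track of the region.

\begin{lmm}\label{lem:ascent}
Let $f\in\mathcal F_d(\mu,R,L,l)$, $K=D_f$, and let $M$ be a region. If $x\in\overline M$, $\rho>0$ and $d_K(x)+\rho<R$, there is $y\in M$ with $\|y-x\|=\rho$ and $d_K(y)\ge d_K(x)+\mu\rho$.
\end{lmm}
\begin{proof}
Let $x\in M$ and $0<a<\mu$. The maximum of $d_K(y)-a\|y-x\|$ over $\overline M\cap\overline B(x,\rho)$ is at least $d_K(x)>0$, so it is attained in $M$. By \textbf{A3} it is not attained in the open ball. Let $a\to\mu$. The case $x\in\partial M$ follows by compactness.
\end{proof}

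The next lemma is the usual step in proving stability of critical points.

\begin{lmm}\label{lem:step}
Let $K$ be compact, $t=d_K(x)>0$ and $a,\eta>0$. If some $y$ satisfies $\|y-x\|\le\eta t$ and $d_K(y)\ge(1+a\eta)t$, then $\|\nabla_K(x)\|\ge a-\eta/2$.
\end{lmm}
\begin{proof}
For each nearest point $p$ of $x$, we have $d_K(y)^2\le t^2+2\langle x-p,y-x\rangle+\|y-x\|^2$. A convex combination of these inequalities gives $1+2a\eta\le1+2\eta\|\nabla_K(x)\|+\eta^2$.
\end{proof}

\begin{defi}
Let $s$ be continuous, with compact zero set $K$, on a domain containing $K^1$. We call $s$ \textbf{$\theta$-flat} if, for all $x\in K$ and $0<\ell\le1$, there is $w\ne0$ such that
\[
|s(y)-\langle w,y-x\rangle|\le\theta\|w\|\ell\qquad\text{for all }y\in\overline B(x,\ell).
\]
\end{defi}

\begin{lmm}\label{lem:flat}
If $s$ is $\theta$-flat and $128\theta^2\le1-\mu$, then $\reach_\mu(K)\ge1/2$, and $K$ is the boundary of both $\{s>0\}$ and $\{s<0\}$.
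\end{lmm}
\begin{proof}
Note that $\theta<1/4$. The second claim follows by taking $y=x\pm\ell w/\|w\|$.

Let $0<t=d_K(z)<1/2$, let $p\ne q$ be nearest points of $z$, and let $o$ be their midpoint. Use flatness at $p$ with $\ell=\|p-q\|$. Since $s(q)=0$, we have $|\langle w,o-p\rangle|\le\theta\|w\|\ell/2$. So $s$ changes sign between the points $o\pm2\theta\ell w/\|w\|$, and
\[
2\theta\ell\ge d_K(o)\ge t-\sqrt{t^2-\ell^2/4}\ge\ell^2/(8t).
\]
Hence $\ell\le16\theta t$ and $\langle z-p,z-q\rangle=t^2-\ell^2/2\ge\mu t^2$. This also holds for $q=p$. A convex combination over $q$ gives $\|\nabla_K(z)\|\ge\mu$.
\end{proof}

After rescaling $K$ into the cube, the sign of such a function $s$, set to $1$ on $K$, belongs to $\mathcal F_d(\mu,R,0,l)$. Here $R$ depends only on a bound for the diameter of $K$.

Finally, we fix a smooth even probability density $\varphi$ supported in the unit ball, with $\|\partial_v\varphi\|_{L^1}\le3d$ and $\|\partial_v\partial_{v'}\varphi\|_{L^1}\le9d^2$ for all unit vectors $v,v'$. One is obtained by convolving two uniform densities and one smooth even density on $B(0,1/3)$. We write $\varphi_r=r^{-d}\varphi(\cdot/r)$.

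\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}
\begin{proof}[Proof of the upper bound]
A dyadic cube of side $2^{-j}$, $j\le J$, contains at least $(N2^{-j-1})^d$ design points, and there are at most $n$ such cubes in all. With probability at least $1-2n^{-2}$, the mean noise in each of them is therefore at most $\tau_j$ in absolute value. Since $|\hat f-f|\le2$, we may work on this event.

If the oscillation of $f$ on $Q_j(x)$ is at most $\tau_j$, then $f(x)\in I_i(x)$ for all $i\ge j$. It follows that $\hat f(x)\in I_j(x)$, so $|\hat f(x)-f(x)|\le4\tau_j$.

Let $j_0$ be the first index with $L\sqrt d\,2^{-j}\le\tau_j$. Then $\tau_{j_0}^2\lesssim(\log n/n)^{2/(d+2)}\lesssim n^{-1/d}\log n$. The bound $4\tau_j$ applies whenever $j\ge j_0$ and $Q_j(x)$ misses $D_f$. By a packing argument, the cubes of side $2^{-j}$ that meet $D_f$ have total volume $V_j\lesssim(N2^{-j})^d\vol(D_f^{1/N})$. Therefore
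\[
\|\hat f-f\|_{L^2}^2\le16\tau_{j_0}^2+16\sum_{j_0\le j<J}\tau_{j+1}^2V_j+4V_J\lesssim n^{-1/d}\log n+\vol(D_f^{1/N})\log^2n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $f\in\mathcal F_d(\mu',R,L,l)$, $K=D_f$ and $h=1/N$. Let $z_1,\dots,z_m$ be a maximal $2h$-separated subset of $K$, so that $mh^d\gtrsim\vol(K^h)$. Fix a small $\epsilon\le1/8$. By \textbf{A4} and Lemma \ref{lem:ascent}, there are points $a_j,b_j$ at distance $\epsilon h$ from $z_j$ such that, for $n$ large, the values of $f$ on $B(a_j,\mu'\epsilon h)$ and on $B(b_j,\mu'\epsilon h)$ differ by at least $l/2$.

With $\chi(t)=\min(1,2(1-t)_+)$ and $\omega\in\{0,1\}^m$, put
\[
\Psi_\omega(x)=x+\sum_j\omega_j\,\chi(\|x-z_j\|/h)\,(b_j-a_j),\qquad f_\omega=f\circ\Psi_\omega^{-1}.
\]
The map $\Psi_\omega-\mathrm{id}$ is $4\epsilon$-Lipschitz. So $\Psi_\omega$ is bi-Lipschitz with constant $\Lambda=(1-4\epsilon)^{-1}\le2$, and it preserves each ball $B(z_j,h)$.

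We check that $f_\omega\in\mathcal F_d(\mu,R/4,2L,l)$. Only \textbf{A3} needs an argument. Let $K'=\Psi_\omega(K)$, $x'=\Psi_\omega(x)$, $0<t=d_{K'}(x')<R/4$ and $\eta=\mu'-\mu$. Apply Lemma \ref{lem:ascent} at $x$ with $\rho=\eta t/\Lambda$. The image $y'$ of the resulting point satisfies
\[
\|y'-x'\|\le\eta t,\qquad d_{K'}(y')\ge\Lambda^{-2}(1+\mu'\eta)t\ge\big(1+(\mu'-\eta/2)\eta\big)t,
\]
if $\epsilon$ is small in terms of $\eta$. Lemma \ref{lem:step} gives $\|\nabla_{K'}(x')\|\ge\mu$.

On $B(z_j,h)$, the function $f_\omega$ depends only on $\omega_j$. Its two versions differ by at least $l/2$ on $B(b_j,\mu'\epsilon h)$, so their squared $L^2$ distance is $\gtrsim h^d$. Changing $\omega_j$ affects at most $3^d$ observations, so the corresponding Kullback--Leibler divergence is at most $2\cdot3^d/\sigma^2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov} gives a risk $\gtrsim mh^d\gtrsim\vol(K^h)$. It remains to take the supremum over $f$.
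\end{proof}

\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}
In this section $\delta=\sqrt{1-\mu}$, and $\delta\log d$ is smaller than a suitable absolute constant.

\subsection*{Upper bound}
Let $f\in\mathcal F_d(\mu,R,L,l)$ and $K=D_f$. By Lemma \ref{lem:ascent}, each region with nonempty boundary contains a ball of radius $\mu R/2$, so the number of such regions is $\lesssim1$. We fix one of them, $M$, and bound $\vol((\partial M)^r)$. Let $s=d_K$ on $M$ and $s=-d_K$ on the rest of the cube. This function is $1$-Lipschitz.

\begin{lmm}\label{lem:affine}
Let $y\in(\partial M)^{R/40}$. Then $|s(y)|=d_{\partial M}(y)$. For $0<\ell\le\delta R/2$, there is a vector $e(y,\ell)$, with norm in $[\mu,1]$, such that
\[
|s(y+h)-s(y)-\langle e(y,\ell),h\rangle|\le5\delta\ell\qquad\text{for }\|h\|\le\ell.
\]
\end{lmm}
\begin{proof}
Suppose that $x'\in K\setminus\partial M$ is within $R/20$ of $\partial M$. Apply Lemma \ref{lem:ascent}, with $\rho=R/2$, to $M$ and to two regions adjacent to $x'$. We get three disjoint balls of radius $\mu\rho$ with centers in $\overline B(x',1.1\rho)$. This is impossible, because $2\mu>1.1\sqrt3$. So all the points of $K$ nearest to $y$ lie in $\partial M$.

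Now let $\rho=\ell/\delta$. There are vectors $e^\pm$ of norm at most $1$ with
\[
s(y+\rho e^+)\ge s(y)+\mu\rho,\qquad s(y-\rho e^-)\le s(y)-\mu\rho .
\]
Indeed, to move away from $K$ we use Lemma \ref{lem:ascent}. To move the other way, we go straight to a nearest point, and spend any remaining length on the other side of $\partial M$, using Lemma \ref{lem:ascent} and \textbf{A4}.

As $s$ is $1$-Lipschitz, $\|e^\pm\|\ge\mu$ and $\|e^++e^-\|\ge2\mu$. Hence $\|e^+-e^-\|^2\le4-4\mu^2\le8\delta^2$. For $\|e\|\le1$, we have $\|\rho e-h\|\le\rho-\langle e,h\rangle+\|h\|^2/(2\rho)$. The Lipschitz property then gives
\[
\langle e^+,h\rangle-\delta^2\rho-\frac{\|h\|^2}{2\rho}\ \le\ s(y+h)-s(y)\ \le\ \langle e^-,h\rangle+\delta^2\rho+\frac{\|h\|^2}{2\rho}.
\]
Take $e(y,\ell)=e^+$.
\end{proof}

\begin{lmm}\label{lem:moll}
Let $s_r=s*\varphi_r$. For $y\in(\partial M)^{R/80}$ and $2r\le\ell\le\delta R/200$,
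\[
|s_r(y)-s(y)|\le5\delta r,\qquad\|D^2s_r(y)\|\le45d^2\delta/r,\qquad\|\nabla s_r(y)-e(y,\ell)\|\le C\delta\log(d\ell/r).
\]
\end{lmm}
\begin{proof}
The first two bounds follow, on all of $(\partial M)^{R/40}$, by subtracting the affine function of Lemma \ref{lem:affine}.

For two nested balls whose radii differ by a factor at most $2$, that lemma shows that the vectors $e$ differ by at most $20\delta$. Let $h=r/d^2$. A chain of nested balls gives $\|e(y',h)-e(y,\ell)\|\le C\delta\log(d\ell/r)$ for all $y'\in B(y,r)$. For a unit vector $v$, the quotient $(s_r(y+hv)-s_r(y))/h$ is within $5\delta$ of an average of the numbers $\langle e(y',h),v\rangle$. By the second bound, it is also within $C\delta$ of $\partial_vs_r(y)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:flat}]
Let $r_k=d^{-3k}\delta R/400$ and let $\Gamma_k$ be the zero set of $s_{r_k}$ in $(\partial M)^{R/80}$. We compare the areas of $\Gamma_k$ and $\Gamma_{k+1}$ through the flux of a vector field taken from the scale $r_{k-1}$.

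Fix $k\ge1$. By Lemma \ref{lem:moll}, the gradients of $s_{r_{k-1}}$, $s_{r_k}$ and $s_{r_{k+1}}$ at $y$ are all within $C\delta\log d$ of $e(y,2r_{k-1})$. For $t\in[0,1]$, the zero set $\Sigma_t$ of $(1-t)s_{r_k}+ts_{r_{k+1}}$ lies within $5\delta r_k$ of $\partial M$. It is therefore a smooth compact hypersurface, and it moves with normal speed at most $C\delta r_k$. Let $\nu$ be its unit normal and $Z=\nabla s_{r_{k-1}}/\|\nabla s_{r_{k-1}}\|$. Then
\[
1\ge\langle Z,\nu\rangle\ge1-C\delta^2\log^2d\ge\tfrac12,\qquad|\operatorname{div}Z|\le Cd^3\delta/r_{k-1}=C\delta/r_k .
\]
By the divergence theorem, the flux $\Phi(t)=\int_{\Sigma_t}\langle Z,\nu\rangle$ satisfies $|\Phi'|\le C\delta^2\area(\Sigma_t)\le C\delta^2\Phi$. Hence
\[
\area(\Gamma_{k+1})\le\exp(C\delta^2\log^2d)\area(\Gamma_k).
\]
Also $\area(\Gamma_1)\lesssim1$, since the bounds on the gradient and the Hessian make $\Gamma_1$ a Lipschitz graph in balls of a fixed radius.

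For $x\in\partial M$ and $\|h\|\le r_k$, the value $s_{r_k}(x+h)$ is within $10\delta r_k$ of $\langle e(x,r_k),h\rangle$. So the projection of $\Gamma_k\cap B(x,r_k)$ along $e(x,r_k)$ covers a $(d-1)$-disc of radius $r_k/2$. A packing argument now gives
\[
\vol((\partial M)^{r_k})\lesssim r_k\area(\Gamma_k)\lesssim r_k\exp(Ck\delta^2\log^2d)\lesssim r_k^{1-C\delta^2\log d}.
\]
Intermediate radii follow by monotonicity.
\end{proof}

\subsection*{Lower bound}
We need a periodic function that is close to affine at every scale, but has typical slope of order $\log d$. Let $H=\lfloor\log_2\sqrt d\rfloor+1$ and
\[
U(x)=\frac1d\sum_{i=1}^d\sin(\sqrt d\,x_i),\qquad G=\sum_{j=0}^{H-1}2^{-j}\sin(2^jU).
\]
The period cube has side $2\pi/\sqrt d$ and diameter $2\pi$. Here $\E$ denotes the average over it.

\begin{lmm}\label{lem:G}
We have $|G|\le2$, $\|\nabla G\|\le H$ and $\|D^2G\|\le4\sqrt d$. On every ball of radius $\ell$, $G$ is within $4\ell$ of an affine function of slope at most $H$. For every unit vector $\nu$,
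\[
\E\big(\|\nabla G\|^2-\langle\nu,\nabla G\rangle^2\big)\ge H^2/8 .
\]
\end{lmm}
\begin{proof}
Since $\|\nabla U\|\le1$ and $\|D^2U\|\le1$, the $j$th term of $G$ has size at most $2^{-j}$, gradient at most $1$ and Hessian at most $2^{j+1}$. This gives the first bounds. For the affine approximation, replace the terms with $2^j\ell\le1$ by their tangent maps at the center, and drop the others.

Next, $\Delta U=-dU$, $\E U^2=1/(2d)$, $\E U^4\le3/(4d^2)$ and $4^j\le d$. Hence
\[
\E\langle\nabla G,\nabla U\rangle=d\,\E(GU)\ge d\sum_{j<H}\big(\E U^2-4^j\,\E U^4/6\big)\ge3H/8 .
\]
As $\E\|\nabla U\|^2=1/2$, the Cauchy--Schwarz inequality gives $\E\|\nabla G\|^2\ge9H^2/32$. Finally, $G$ is invariant under permutations of the coordinates and under the reflections $x_i\mapsto\pi/\sqrt d-x_i$. So $\E\langle\nu,\nabla G\rangle^2=\E\|\nabla G\|^2/d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:flat}]
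Let $\theta=c_0\delta$, $\epsilon=c_1\theta$ and $\lambda=\lceil C_1d/c_1\rceil$, with $c_0,c_1$ small and $C_1$ large absolute constants. In this proof, $O(\cdot)$ hides absolute constants independent of these three. Put $r_k=\lambda^{-k}$ and $\rho_0=1/\epsilon$. Define
\[
S_0(x)=\|x\|,\qquad g_k=\|\nabla S_k\|,\qquad a_k=g_k*\varphi_{r_k},\qquad S_{k+1}=S_k+\theta\,a_k\,r_k\,G(\cdot/r_k),
\]
where $S_k$ has domain $\{\|x\|>\rho_0+\sum_{j<k}r_j\}$.

\emph{Regularity.} We show by induction that $g_k>0$ and $\|D^2S_k\|\le\epsilon g_k/r_k$. This is true for $k=0$. If it holds for $k$, then $\log g_k$ and $\nu_k=\nabla S_k/g_k$ have derivatives bounded by $\epsilon/r_k$. Thus
\[
a_k=(1+O(\epsilon))g_k,\qquad\|\nabla a_k\|\le C\epsilon g_k/r_k,\qquad\|D^2a_k\|\le Cd\epsilon g_k/r_k^2,
\]
and
\begin{equation}\label{eq:grad}
\nabla S_{k+1}=g_k(\nu_k+\xi),\qquad\xi=\theta\nabla G(\cdot/r_k)+O(\theta\epsilon H).
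\end{equation}
Since $\theta H$ is small, $\|\xi\|\le1/2$ and $g_k/2\le g_{k+1}\le2g_k$. Moreover, $\|D^2S_{k+1}\|\le C\theta d\,g_k/r_k\le\epsilon g_{k+1}/r_{k+1}$ by the choice of $\lambda$. This closes the induction. The limit $S=\lim S_k$ exists on $\{\|x\|>\rho_0+2\}$, and $|S-S_0|\le1$.

\emph{Flatness.} Let $\|x\|\ge\rho_0+4$ and $r_{k+1}<\ell\le r_k$. On $\overline B(x,\ell)$, each of the following holds up to an error $C\theta g_k(x)\ell$:
\begin{itemize}
\item $S_k$ equals its tangent map at $x$;
\item $S_{k+1}-S_k$ equals an affine function of slope at most $2\theta Hg_k(x)\le g_k(x)/2$, by Lemma \ref{lem:G} and the bound on $\nabla a_k$;
\item $S-S_{k+1}$ vanishes, since $\sum_{j>k}a_jr_j\le Cg_k(x)r_{k+1}$.
\end{itemize}
So there is $w$ with $\|w\|\ge g_k(x)/2$ and
\begin{equation}\label{eq:Sflat}
|S(y)-S(x)-\langle w,y-x\rangle|\le C\theta\|w\|\ell\qquad\text{on }\overline B(x,\ell).
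\end{equation}
For $t\in[\rho_0+8,\rho_0+32]$, the function $S-t$ is therefore $C\theta$-flat. We extend its sign by $-1$ to the central ball. If $c_0$ is small, Lemma \ref{lem:flat} shows that, after a common rescaling, all the sets $K_t=\{S=t\}$ are jump sets in one class $\mathcal F_d(\mu,R,0,l)$.

\emph{Size.} For a unit vector $\nu$ and $\|\xi\|\le1/2$,
\[
\|\nu+\xi\|\ge1+\langle\nu,\xi\rangle+\tfrac13\big(\|\xi\|^2-\langle\nu,\xi\rangle^2\big).
\]
Apply this to \eqref{eq:grad} on a period cube $Q$ of $G(\cdot/r_k)$. On $Q$, we have $g_k=(1+O(\epsilon))g_Q$ and $\nu_k=\nu_Q+O(\epsilon)$, where $g_Q$ and $\nu_Q$ are the values at the center. Since $\nabla G$ has mean zero, Lemma \ref{lem:G} gives
\[
\frac1{\vol Q}\int_Q(g_{k+1}-g_k)\ge g_Q\Big(\frac{\theta^2H^2}{24}-C\theta\epsilon H\Big)\ge\frac{\theta^2H^2}{30}\,g_Q,
\]
if $c_1$ is small.

Fix a period cube $Q_0$ of $G$ in $\{\rho_0+10\le\|x\|\le\rho_0+30\}$. As $\lambda$ is an integer, it is tiled by period cubes of each generation. Hence $\int_{Q_0}g_k\gtrsim(1+\theta^2H^2/40)^k$. By \eqref{eq:Sflat}, for $x\in Q_0$ the interval $S(\overline B(x,r_k))$ has length at least $g_k(x)r_k/2$. Fubini's theorem gives
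\[
\int_{\rho_0+8}^{\rho_0+32}\vol(K_t^{r_k})\,dt\ge\frac{r_k}2\int_{Q_0}g_k\gtrsim r_k\big(1+\theta^2H^2/40\big)^k .
\]
Consequently $1-\kappa_d(\mu)\ge\log(1+\theta^2H^2/40)/\log\lambda\ge c\,\delta^2\log d$.
\end{proof}

\section{Proof of Theorem \ref{thm:fill}}\label{app:fill}
\begin{proof}[Proof of the porosity bound]
Let $K=D_f$ and $r<\mu R/3$. By Lemma \ref{lem:ascent} and continuity, each $x\in K^r$ is within $2r/\mu$ of a point $y$ with $d_K(y)=2r$. The ball $B(y,r)$ lies in $(K^{3r}\setminus K^r)\cap B(x,3r/\mu)$. Integrating over $x$ gives $r^d\vol(K^r)\le(3r/\mu)^d\vol(K^{3r}\setminus K^r)$. By iteration, $\kappa_d(\mu)\ge\log_3(1+(\mu/3)^d)\ge\frac12(\mu/3)^d$.
\end{proof}

For the construction, we build a Cantor set of almost full dimension and pass a flat zero set through it. The second step is in the spirit of \citet{DT12}, but uses an explicit formula, so that the constants do not depend on $d$. It relies on the classical device of rotating slowly along a logarithmic spiral. For the dimension of self-similar sets and of products, see \citet[Chapters 7 and 9]{Falconer}.

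\begin{proof}[Construction of the signal]
Let $\lambda=\lceil\exp(640/\sqrt{1-\mu})\rceil$, $\theta=1/\log\lambda$, $t_k=\lambda^{-k}$ and $m=\lfloor(d-1)/4\rfloor$. If the constant in $d_\mu$ is large enough, then $m/(8\lambda^6)\ge3d/d_\mu\ge3$. On $\R^m$, put
\[
U(y)=\frac1m\sum_{i=1}^m\sin(\sqrt m\,y_i),\qquad W(y)=\frac1m\sum_{i=1}^m\cos(2\sqrt m\,y_i).
\]
Then $\|\nabla U\|^2=(1+W)/2$, $\|D^2U\|\le1$ and $\|\nabla W\|\le2$.

\emph{The Cantor set.} Divide $[0,2\pi/\sqrt m]^m$ into $\lambda^{4m}$ equal closed cubes, each of diameter $2\pi\lambda^{-4}$. Keep those on which $\max(|U|,|W|)\le\lambda^{-3}$. Throughout a discarded cube, $\max(|U|,|W|)\ge\lambda^{-3}/2$. By Hoeffding's inequality, the proportion of discarded cubes is at most
\[
\eta=4\exp\big(-m/(8\lambda^6)\big)<1/2 .
\]
Let $F$ be the self-similar set obtained by repeating this pattern in every kept cube. Its dimension is at least $m+\log(1-\eta)/(4\log\lambda)$. Write $x\in\R^d$ as four blocks $x^{(1)},\dots,x^{(4)}\in\R^m$ followed by $d-4m\ge1$ coordinates, and let
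\[
E=\prod_{j=1}^4(t_{j-2}F)\times[0,t_1]^{d-4m}.
\]
Then $\dim_HE\ge d+\log(1-\eta)/\log\lambda\ge d-\exp(-d/d_\mu)$.

For $k\ge1$, let $j\in\{1,\dots,4\}$ be congruent to $k$ modulo $4$, and put
\[
u_k(x)=t_{k-2}\,U(x^{(j)}/t_{k-2}),\qquad W_k(x)=W(x^{(j)}/t_{k-2}).
\]
By periodicity and self-similarity, $|u_k|\le t_{k+1}$ and $|W_k|\le\lambda^{-3}$ on $E$.

Let $u_0(x)=x_d+\|x\|^2/(2A)$, whose zero set is a sphere of radius $A$. We take $A\ge\lambda$ so large that $|u_0|\le2t_1$ on $E$, and that $\nabla u_0$ is within $1/100$ of the last basis vector on $E^1$.

\emph{The defining function.} Put $S(x,t)=u_0(x)$ for $t\ge1$ and $S(x,0)=0$. For $k\ge1$ and $t_k\le t\le t_{k-1}$, put
\[
S(x,t)=\cos\psi\;u_{k-1}(x)+\sin\psi\;u_k(x),\qquad\psi=\frac{\pi\theta}2\log\frac{t_{k-1}}t .
\]
The angle $\psi$ runs from $0$ to $\pi/2$, and $u_k\to0$ uniformly, so $S$ is continuous. Let
\[
s(x)=S(x,d_E(x)),\qquad K=\{s=0\}.
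\]
The set $K$ contains $E$. It is compact, since it agrees with the sphere outside $E^1$.

We claim that, for $t_k\le t\le t_{k-1}$ and $d_E(x)\le t$,
\begin{equation}\label{eq:three}
|\partial_tS|\le9\theta,\qquad\|D_x^2S\|\le\frac2{\lambda t},\qquad\|\nabla_xS\|\ge\frac12 .
\end{equation}
Let $i\in\{k-1,k\}$. Comparing $x$ with a nearest point of $E$ gives $|u_i(x)|\le2t_{i+1}+2t\le4t$, which proves the first bound. The second follows from $\|D^2u_i\|\le1/t_{k-2}$. For the third, if $i\ge1$ then $|W_i(x)|\le\lambda^{-3}+2t/t_{i-2}\le3/\lambda$, so $\|\nabla u_i(x)\|\ge0.6$. The gradients of $u_{k-1}$ and $u_k$ involve different coordinates, up to the error $1/100$ when $k=1$. This proves \eqref{eq:three}.

\emph{Flatness.} Let $x\in K$, $0<\ell\le1$, $t=d_E(x)+\ell$ and $w=\nabla_xS(x,t)$. Then $\|w\|\ge1/2$. For $t\le1$ this is \eqref{eq:three}, and for $t>1$ it holds because $x$ lies in $E^1$ or on the sphere.

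For $y\in\overline B(x,\ell)$, we have $t-2\ell\le d_E(y)\le t$. By \eqref{eq:three}, and since $S=u_0$ for $t\ge1$,
\[
|s(y)-S(y,t)|\le18\theta\ell,\qquad|S(x,t)|\le9\theta\ell,\qquad|S(y,t)-S(x,t)-\langle w,y-x\rangle|\le\ell/\lambda\le\theta\ell .
\]
So $s$ is $56\theta$-flat. As $128(56\theta)^2\le1-\mu$, Lemma \ref{lem:flat} provides the signal. Its jump set contains a rescaled copy of $E$, so $\kappa_d(\mu)\le d-\dim_HE\le\exp(-d/d_\mu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:plane}}\label{app:plane}
\subsection*{Lower bound}
Let $f\in\mathcal F_2(\mu,R,L,l)$, $K=D_f$ and $0<r\le\mu R/10$. Put
\[
V(r)=\vol(K^r),\qquad I(r)=\int_{K^r}d_K,\qquad T(x)=\operatorname{dist}(x,\{d_K\ge r\}).
\]
Lemma \ref{lem:ascent} gives $T\le r/\mu$. We first improve this on average, using the description of the gradient flow by obtuse Delaunay triangles \citep[see][]{GJ}.

\begin{lmm}\label{lem:T}
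$\int_{K^r}T\le rV(r)+6I(r)/\mu$.
\end{lmm}
\begin{proof}
Fix $0<\rho<r$. Let $P$ be a finite set in general position, within Hausdorff distance $\epsilon$ of $K$, and let $r'=r+\epsilon$. For $\epsilon$ small, Lemma \ref{lem:ascent} for $K$ and Lemma \ref{lem:step} for $P$, with $\eta=\mu/2$ and $a=3\mu/4$, give $\|\nabla_P\|\ge\mu/2$ on $\{\rho\le d_P\le r'\}$.

Call a Delaunay triangle of $P$ \emph{medium} if its circumradius lies in $[\rho,r']$. At the circumcenter of such a triangle $\Delta$, the gradient bound says that $\Delta$ has an angle with cosine at most $-\mu/2$. So its longest side $e$ and its other sides $e_1,e_2$ satisfy
\begin{equation}\label{eq:pyth}
|e|^2-|e_1|^2-|e_2|^2\ge\mu|e_1||e_2|\ge2\mu\vol(\Delta).
\end{equation}

From the circumcenter, follow the Voronoi edge dual to $e$. It leads away from $e$, so $d_P$ increases along it. Either $d_P$ reaches $r'$, or we arrive at the circumcenter of a neighboring medium triangle. In the second case that triangle and its circumcenter lie on the same side of $e$, so $e$ is not its longest side. We continue from there until $d_P=r'$.

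These paths form a forest. By \eqref{eq:pyth} and induction from the leaves, the triangles whose path uses the edge dual to $e$ have total area at most $|e|^2/(2\mu)$.

Let $e^*$ be the part of that edge used by the paths, and let $p$ be an endpoint of $e$. The triangle $\operatorname{conv}(p,e^*)$ lies in the Voronoi cell of $p$ and in $P^{r'}$. Its area is $|e||e^*|/4$, and the mean of $d_P$ on it is at least $|e|/3$. These triangles have disjoint interiors, so
\[
\sum_{\Delta\text{ medium}}\vol(\Delta)\cdot(\text{length of its path})\le\sum_e\frac{|e|^2|e^*|}{2\mu}\le\frac6\mu\int_{P^{r'}}d_P .
\]

On a medium triangle, $T$ is at most $r'$ plus the length of its path. A point in a triangle of larger circumradius, or outside the convex hull of $P$, lies in a closed disc of radius $r'$ whose interior misses $P$. There $T\le r'$. The remaining triangles lie in $K^{\rho+\epsilon}$. Letting $\epsilon\to0$, we obtain the claim with an extra term $rV(\rho)/\mu$. This tends to $0$ with $\rho$, by the porosity bound.
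\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:plane}]
Let $\ell=2r/\sqrt\mu$, $d_K(x)=r$ and $r<\rho<\ell$. By Lemma \ref{lem:ascent}, the circle $\partial B(x,\rho)$ contains a point of the region of $x$ at which $d_K\ge r$. By \textbf{A4}, another region meets $B(x,\rho)$. Its closure reaches the circle, since otherwise $d_K$ would have a positive local maximum in the disc, contrary to \textbf{A3}. So the circle meets $K$, and the integral of $d_K$ over its part in $K^r$ is at least $r^2/2$. Hence $\int_{K^r\cap B(x,\ell)}d_K\ge\ell r^2/4$.

A maximal $2\ell$-separated subset of $\{d_K=r\}$ thus has at most $4I(r)/(\ell r^2)$ points. The discs of radius $3\ell$ around them cover $K^r\cap\{T\le\ell\}$. By Markov's inequality and Lemma \ref{lem:T},
\[
V(r)\le\frac{36\pi\ell I(r)}{r^2}+\frac{rV(r)+6I(r)/\mu}{\ell}\le\frac{V(r)}2+\frac{CI(r)}{r\sqrt\mu}.
\]
So $I(r)\ge c\sqrt\mu\,rV(r)$. The function $\Phi(r)=\int_0^rV=rV(r)-I(r)$ then satisfies $\Phi\le(1-c\sqrt\mu)\,r\Phi'$. Therefore $\Phi(r)/r^{1+c\sqrt\mu}$ is nondecreasing on $(0,\mu R/10]$, and $V(r)\le\Phi(2r)/r\lesssim r^{c\sqrt\mu}$.
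\end{proof}

\subsection*{Upper bound}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:plane}]
We may assume that $\mu$ is small. Let $\gamma=6\mu$ and $\beta=c_0\gamma$, with $c_0\le1/20$ a small absolute constant. We build a curve of von Koch type. For a segment $I$, in similarity coordinates where $I=[0,1]\times\{0\}$, define the convex lens
\[
I[a]=\{(u,v):0\le u\le1,\ |v|\le a\,u(1-u)\}.
\]

\emph{The curve.} Fix a zigzag with slopes $\pm1/\gamma$ that bounces between the two arcs of $I[\beta]$ and accumulates at both ends of $I$. Call its sides the children of $I$. A child $J$ at abscissa $u$ has length comparable to $\beta u(1-u)$ and horizontal extent comparable to $\gamma\beta u(1-u)$.

The lens $J[\gamma/2]$ lies in the rhombus with diagonal $J$ and half-angle $\arctan(\gamma/2)$. This rhombus has its vertices in $I[\beta]$. Apart from the ends of $J$, it lies in the open vertical strip spanned by $J$. So the lenses $J[\gamma/2]$ are contained in $I[\beta]$ and meet each other only at common endpoints.

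Replacing segments by their children repeatedly thus gives a simple arc $\Gamma_I\subset I[\beta]$, which contains all the zigzag vertices. Substitute $\Gamma_{I_0}$ for a unit segment $I_0$ in the middle of a straight side of a large stadium curve. We obtain a Jordan curve $K$. By induction, $K\cap\operatorname{int}I[\gamma/2]\subset\Gamma_I$ whenever $I$ is $I_0$ or one of its descendants.

At least $c/(\beta\gamma)$ children of $I_0$ have length at least $c\beta$, and the open set condition holds. Hence, once $c_0$ is fixed,
\[
\dim_HK\ge\frac{\log(c/(\beta\gamma))}{\log(C/\beta)}\ge2-\frac C{\log(2/\mu)} .
\]

\emph{An estimate outside a lens.} We claim that, with $C$ independent of $c_0$,
\begin{equation}\label{eq:lens}
d_{\Gamma_J}(z)\le(1+C\beta^2)\,d_{J[\beta]}(z)\qquad\text{for }z\notin J[\gamma/10].
\end{equation}
Let $p$ be the projection of $z$ on $J[\beta]$ and $t=\|z-p\|$. If $p$ is an end of $J$, the claim is clear. Otherwise, let $u$ be its abscissa in the coordinates of $J$. Then $t\ge c\gamma u(1-u)$. So there is a zigzag vertex $q$ on the same arc with $\|q-p\|\le C\gamma\beta u(1-u)\le C\beta t$. The vector $z-p$ is normal to the arc, and $q-p$ makes an angle at most $2\beta$ with its tangent. Hence $\|z-q\|^2\le(1+C\beta^2)t^2$.

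\emph{The $\mu$-reach.} Let $z\in I_0[\gamma/10]\setminus K$. Choose $I$ of the last possible generation with $z\in I[\gamma/10]$, and let $u$ be the abscissa of $z$. The arc $\Gamma_I$ crosses the vertical through $z$ within distance $0.15\gamma u(1-u)$. The boundary of $I[\gamma/2]$ is at distance at least $0.3\gamma u(1-u)$. So $\nabla_K(z)=\nabla_{\Gamma_I}(z)$.

Let $Y\supset\Gamma_I$ be the closure of the union of the lenses $J[\beta]$ over the children of $I$. By \eqref{eq:lens}, $t=d_{\Gamma_I}(z)\le(1+C\beta^2)d_Y(z)$. The set $Y$ is the region between two $(2/\gamma)$-Lipschitz graphs over $[0,1]$. So $d_Y$ increases at rate at least $\gamma/3$ when $z$ moves vertically away from $Y$. Move it by $\eta t$, with $\eta=\gamma/6$. If $c_0$ is small, the new point $y$ satisfies
\[
d_{\Gamma_I}(y)\ge d_Y(y)\ge(1-C\beta^2+\gamma\eta/3)\,t\ge(1+\gamma\eta/4)\,t .
\]
Lemma \ref{lem:step} gives $\|\nabla_K(z)\|\ge\gamma/6=\mu$.

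For $z$ near $I_0$ but outside $I_0[\gamma/10]$, the same argument applies to $K$ itself, with $Y$ the union of $I_0[\beta]$ and the straight side. Elsewhere $K$ is a $C^{1,1}$ curve. So $\reach_\mu(K)>0$. By the Jordan curve theorem, $K$ is, after rescaling, the jump set of a two-valued signal in some class $\mathcal F_2(\mu,R,0,l)$.

For $d>2$, translate $K$ far into the right half-plane and take the hypersurface of revolution $\{x:(\|(x_1,\dots,x_{d-1})\|,x_d)\in K\}$. The nearest points of any point off the axis lie in its meridian half-plane, so the $\mu$-reach remains positive. The dimension increases by $d-2$, which completes the proof.
\end{proof}
\end{document}
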